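# Decoder Schrödinger–Bass Barycenters Remove Unknown Blur: Exact Error and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoder Schrödinger–Bass Bridge (SBB) barycenter was proposed, on experimental evidence, as a way to recover a latent measure from warped and blurred copies. We determine when it succeeds in the small-blur regime. The source may be any rectifiable measure, such as a mixture of atoms, curves and surfaces. Each copy undergoes an unknown nonlinear warp and a Gaussian blur with unknown, anisotropic, position-dependent covariance. The blur has width of order $\sqrt\tau$, where $\tau=\varepsilon T$ is the reference variance of the bridge. As $\tau\to0$, every decoder barycenter is within $o(\sqrt\tau)$ in $W_2$ of a Gaussian thickening of the source, whose covariance solves an explicit matrix system. This gives the exact leading recovery error and a necessary and sufficient condition for it to vanish. The Wasserstein barycenter, by contrast, keeps an error of at least the order of the blur whenever the source has a singular part. On smooth manifolds, strictly below the threshold, the decoder barycenter lies at root-mean-square distance $O(\tau)$ from the manifold, and this order is sharp.

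## 1 INTRODUCTION

Nguyen, Nguyen, Ishwar and Aeron [16] introduced SBB barycenters for populations that arise from one latent source through both deformation and dispersion. Each effect separately has a known remedy. The Wasserstein barycenter undoes centered warps [4, 20], and an entropic projection undoes a known Gaussian blur [18]. In the image experiment of [16] both effects are present, and each copy has a different unknown blur. The decoder SBB barycenter nevertheless returns a sharper image than its competitors. The theory in [16] covers existence and Gaussian inputs, and does not say whether or when the source is recovered.

We answer this question for small blur. The mechanism is as follows. A transport map from a curve or a surface is prescribed only along that set, so the normal block of its Jacobian is free. In a Schrödinger–Bass bridge, the Jacobian also determines how much noise the bridge injects. Each bridge therefore tunes its free block until it reproduces the blur of its own input. The barycenter collapses onto the source exactly when the tuned Jacobians do not expand on average.

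**Main Contributions.**

- For every rectifiable source, we identify all decoder barycenters up to $o(\sqrt\tau)$. We compute the limit of $W_2^2(\rho_{\rm dec},\rho^\star)/\tau$ and obtain a sharp threshold for blur removal (Theorem 5.1).
- We show that the Wasserstein barycenter never removes the blur from a singular source (Proposition 5.2).
- For smooth manifolds, we bound the distance to the manifold by the square of the blur width. The bound degrades only linearly under arbitrary $W_2$ perturbations of the inputs (Theorem 6.1).
- We show that an upper bound on the blur suffices to choose $\varepsilon$. We also identify a benefit of volatility control: for translated copies, any fraction of the inputs below $1/(1+\beta T)$ may carry arbitrarily strong blur, and this fraction is sharp (Section 7).

## 2 RELATED WORK

**Wasserstein barycenters and deformation models.** Consistency under warps without blur is studied in [4, 20]. When the Brenier potentials are smooth and strongly convex, the duality gap is comparable to a squared Wasserstein distance [5, 15]. Our Proposition 5.3 is an analogue of that fact for SBB.

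**Entropic shrinkage and deconvolution.** Rigollet and Weed [18] identify entropic projection with maximum-likelihood deconvolution. The closest precursor of our threshold is due to Janati, Cuturi and Gramfort [14]. They show that the entropic barycenter of univariate Gaussians, with product reference measure, becomes a Dirac mass once the regularization exceeds the average variance. This corresponds to a one-atom source and the formal limit $\beta\to\infty$ of our condition. Chizat [6] analyzes entropic bias for smooth densities. Band-limited kernels are a standard tool for Wasserstein deconvolution [8, 17], and we use them in Lemma A.2.

**Manifold fitting.** For one population with isotropic Gaussian noise of variance $\tau$, dedicated estimators locate a smooth manifold within $O(\tau\log(1/\tau))$ [11, 19] or $O(\tau)$ [9]. Those bounds are in Hausdorff distance, which is stronger than our mean-square distance. They do not treat warped populations or position-dependent anisotropic noise. The freedom of transport potentials off a manifold appears as an obstacle in neural optimal transport [7]. Here it is what makes recovery possible.

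**Schrödinger–Bass Bridge.** The bridge and its Hamilton–Jacobi–Bellman (HJB) equation are developed in [13] and [12]. We use that equation through the classical verification argument. The function $g$ in Section 4 is a reparametrization of the Gaussian solution in [12, Section 1.4]. To our knowledge, no earlier result gives a recovery guarantee for SBB barycenters.

## 3 THE SBB COST AND THE OBSERVATION MODEL

A process on a filtered probability space is *admissible* if $dX_t=\alpha_t\,dt+\sigma_t\,dW_t$, where $W$ is a $d$-dimensional Brownian motion and $\alpha_t\in\mathbb R^d$, $\sigma_t\in\mathbb R^{d\times d}$ are progressively measurable. For $\rho,\mu\in\mathcal P_2(\mathbb R^d)$, the cost is [12, 13]
$$
\mathsf{SBB}_{\beta,\varepsilon,T}(\rho,\mu)=\inf_{X_0\sim\rho,\ X_T\sim\mu}J(X),\qquad J(X)=\mathbb E\int_0^T\Big[\tfrac12|\alpha_t|^2+\tfrac\beta2\|\sigma_t-\sqrt\varepsilon I\|_F^2\Big]dt .
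$$
Put $\theta=\beta T$ and $\tau=\varepsilon T$. A time change gives $\mathsf{SBB}_{\beta,\varepsilon,T}=T^{-1}\mathsf{SBB}_{\theta,\tau,1}$, so we take $T=1$ and write $\mathsf{SBB}=\mathsf{SBB}_{\theta,\tau,1}$. We keep $\theta>0$ fixed and let $\tau\to0$.

Given inputs $\mu_1,\dots,\mu_N$ and positive weights $\lambda_i$ summing to one, a decoder barycenter $\rho_{\rm dec}$ minimizes
$$
\mathcal B_{\rm dec}(\rho)=\sum_{i=1}^N\lambda_i\,\mathsf{SBB}(\rho,\mu_i)
$$
over $\mathcal P_2(\mathbb R^d)$. Minimizers exist [16], and we do not need them to be unique.

**Observation model.** Throughout, $P\sim\rho^\star$, and $G,G_0,G'$ are standard Gaussian vectors, independent of each other and of everything else. The warped and blurred copies of $\rho^\star$ are
$$
\nu_i^\tau=\operatorname{Law}\big(T_i(P)+\sqrt\tau\,\Omega_i(P)^{1/2}G\big).
$$
We make three assumptions.

- **(A1) Source.** $\rho^\star=\sum_{k=0}^d\rho_k\in\mathcal P_2(\mathbb R^d)$, where $\rho_k$ is absolutely continuous with respect to the Hausdorff measure $\mathcal H^k$ and is carried by countably many $k$-dimensional $C^1$ submanifolds.
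- **(A2) Warps.** $T_i=\nabla\varphi_i$, where $\varphi_i$ is smooth with bounded third and fourth derivatives. The Hessians $H_i=D^2\varphi_i$ satisfy $a_0I\preceq H_i\preceq b_0I$ with $0<a_0\le b_0<1+\theta$. The warps are centered: $\sum_i\lambda_i\varphi_i=|x|^2/2$.
- **(A3) Blur.** Each $\Omega_i$ is a Borel field of symmetric matrices with eigenvalues in a compact subset of $(0,\infty)$.

Assumption (A1) allows endpoints, corners, crossings and pieces of different dimensions. It provides a tangent space $E(p)$ at $\rho^\star$-almost every $p$. We write $\Pi(p)$ for the orthogonal projection onto $E(p)^\perp$. The barycenter is computed without knowledge of $T_i$, $\Omega_i$ or the dimensions.

## 4 A LOCAL MATRIX SYSTEM

Define
$$
g(s)=\frac{\theta^2s^2}{(1+\theta-s)\,(1+(\theta-1)s)},\qquad 0<s<1+\theta .
$$
This is an increasing bijection onto $(0,\infty)$ with $g(1)=1$. It acts on symmetric matrices through their eigenvalues. As Proposition 5.3 will show, a bridge whose mean map has Jacobian $A$ injects noise of covariance $\tau g(A)$.

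Fix a point $p$, with data $E$, $H_i$, $\Omega_i$. We seek a matrix $S\succeq0$ that vanishes on $E$, and symmetric matrices $0\prec A_i\prec(1+\theta)I$, such that
$$
\begin{aligned}
&\text{(L1)}\quad A_i=H_i\ \text{ on }E,\\
&\text{(L2)}\quad \omega\cdot\big(A_iSA_i+g(A_i)\big)\omega=\omega\cdot\Omega_i\omega\quad\text{for all }\omega\perp H_iE,\\
&\text{(L3)}\quad \bar A:=\textstyle\sum_i\lambda_iA_i\preceq I\quad\text{and}\quad(I-\bar A)S=0 .
\end{aligned}
$$
Here $\tau S$ is the blur left in the barycenter. Condition (L1) says that bridge $i$ follows the warp along the source. Condition (L2) says that it reproduces the observed blur across the warped source. Condition (L3) is the optimality condition for the barycenter.

**Proposition 4.1 (Local system).**

(a) *The system (L1)–(L3) has a unique solution $(S,A_1,\dots,A_N)$, which depends continuously on the data.*

(b) *With $S=0$, conditions (L1)–(L2) have a unique solution $A_i^0$, which depends smoothly on the data. The solution in (a) has $S=0$ if and only if $\sum_i\lambda_iA_i^0\preceq I$.*

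The proof, in Appendix B.1, identifies the system with a finite-dimensional convex program.

## 5 RECOVERY OF RECTIFIABLE SOURCES

Let $S(p)$ and $A_i^0(p)$ be given by Proposition 4.1, and set
$$
\rho^S_\tau=\operatorname{Law}\big(P+\sqrt\tau\,S(P)^{1/2}G_0\big).
$$

**Theorem 5.1 (Exact recovery error).** *Assume (A1)–(A3). Let the inputs $\mu_i=\mu_i^\tau$ satisfy $W_2(\mu_i^\tau,\nu_i^\tau)=o(\sqrt\tau)$, and let $\mathcal B_{\rm dec}(\rho_\tau)\le\inf\mathcal B_{\rm dec}+o(\tau)$. Then*
$$
\boxed{\,W_2(\rho_\tau,\rho_\tau^S)=o(\sqrt\tau),\qquad \lim_{\tau\to0}\frac{W_2^2(\rho_\tau,\rho^\star)}{\tau}=\int\operatorname{Tr}S\,d\rho^\star .}
$$
*In particular, $W_2(\rho_\tau,\rho^\star)=o(\sqrt\tau)$ if and only if*
$$
\sum_{i=1}^N\lambda_iA_i^0(p)\preceq I\qquad\text{for }\rho^\star\text{-almost every }p. \tag{1}
$$

When (1) holds we say that *the blur is removed*. The Wasserstein barycenter has no such regime for singular sources.

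**Proposition 5.2 (Wasserstein barycenters keep the blur).** *Assume (A1)–(A3), and suppose that $\rho^\star$ is not absolutely continuous. The Wasserstein barycenter $\rho_\tau^W$ of the $\nu_i^\tau$ satisfies $\liminf_{\tau\to0}W_2^2(\rho_\tau^W,\rho^\star)/\tau>0$.*

**Key estimate.** Fix $0<a\le1\le b<1+\theta$. Call a smooth function $\varphi$ *$\kappa$-regular* if, on $\mathbb R^d$,
$$
aI\preceq D^2\varphi\preceq bI,\qquad|D^3\varphi|\le\kappa,\qquad|D^4\varphi|\le\kappa^2 .
$$
For $X\sim\rho$, define
$$
\mathsf K_\varphi\rho=\operatorname{Law}\big(\nabla\varphi(X)+\sqrt\tau\,g(D^2\varphi(X))^{1/2}G\big).
$$

**Proposition 5.3 (Two-sided duality gap).** *There are $c,C>0$, depending only on $d,\theta,a,b$, with the following property. If $\varphi$ is $\kappa$-regular and $\kappa^2\tau\le c$, there is a function $\psi$ of at most quadratic growth such that, for all $\rho,\mu\in\mathcal P_2(\mathbb R^d)$,*
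$$
cW_2^2(\mu,\mathsf K_\varphi\rho)-C\kappa^2\tau^2\ \le\ \mathsf{SBB}(\rho,\mu)-\int\psi\,d\mu-\int\Big(\frac{|x|^2}2-\varphi\Big)d\rho\ \le\ CW_2^2(\mu,\mathsf K_\varphi\rho)+C\kappa^2\tau^2 .
$$

No regularity of $\rho$, $\mu$ or the optimal dual potentials is required. The upper bound uses volatility control: a terminal mismatch can be repaired by a stochastic integral at quadratic cost.

Apply the proposition to $\kappa$-regular functions $\tilde\varphi_1,\dots,\tilde\varphi_N$. Write $\mathsf K_i=\mathsf K_{\tilde\varphi_i}$ and $V=|x|^2/2-\sum_i\lambda_i\tilde\varphi_i$. The lower bound at $\rho$ and the upper bound at any competitor $\rho'$ give
$$
\int V d\rho+c\sum_i\lambda_iW_2^2(\mu_i,\mathsf K_i\rho)\le\mathcal B_{\rm dec}(\rho)-\inf\mathcal B_{\rm dec}+\int Vd\rho'+C\sum_i\lambda_iW_2^2(\mu_i,\mathsf K_i\rho')+C\kappa^2\tau^2. \tag{2}
$$
To prove Theorem 5.1, we modify each $\varphi_i$ in a thin layer around the source so that its Hessian becomes $A_i$, while keeping $V\ge0$. The right side of (2) is then a small multiple of $\tau$ for $\rho'=\rho_\tau^S$, and a deconvolution inequality completes the argument. Appendices B.2–B.4 contain the proofs.

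## 6 THE SMOOTH CASE

**Theorem 6.1 (Squared blur width).** *Assume (A2) and (A3). Let $\rho^\star$ have a smooth positive density on a compact smooth submanifold $M$ without boundary, of dimension less than $d$. Suppose that the $\Omega_i$ are smooth on $M$, and that $\sum_i\lambda_iA_i^0(p)\prec I$ on $E(p)^\perp$ for every $p\in M$.*

*Then there are $C,\tau_0>0$ such that the following holds for all $\tau\le\tau_0$ and all $\mu_1,\dots,\mu_N,\rho\in\mathcal P_2(\mathbb R^d)$. With*
$$
\delta^2=\sum_i\lambda_iW_2^2(\mu_i,\nu_i^\tau)+\mathcal B_{\rm dec}(\rho)-\inf\mathcal B_{\rm dec},
$$
*we have*
$$
\boxed{\Big(\int\operatorname{dist}(x,M)^2\,\rho(dx)\Big)^{1/2}\le C(\tau+\delta).}
$$
*If $\delta\le\tau^{3/4}$, then also $W_2(\rho,\rho^\star)\le C\sqrt{\tau/\log(1/\tau)}$.*

The proof is in Appendix B.5. An example at its end shows that the order $\tau$ cannot be improved, even when $\delta=0$.

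## 7 APPLICATIONS

### 7.1 Choosing $\varepsilon$ Without Knowing the Blur

Put $c_\theta=\sqrt{1+\theta}/\min(1,\theta)$.

**Corollary 7.1.** *Assume (A1)–(A3). Suppose that at each point $p$, the inputs with $\Omega_i(p)\preceq s^2I$ have total weight at least $1-w$, where $s>0$, $w\ge0$ and*
$$
c_\theta\,s+(1+\theta)\,w<a_0 .
$$
*Then $\sum_i\lambda_iA_i^0\prec I$ on $E^\perp$, so the blur is removed.*

The proof is in Appendix B.6. The physical blur covariance is $\varepsilon T\,\Omega_i$. With $w=0$, it therefore suffices that $\varepsilon T$ be a fixed multiple, larger than $(c_\theta/a_0)^2$, of the largest blur variance. With $w>0$, the exceptional $\Omega_i$ may be as large as we like, and the exceptional inputs may change from point to point.

### 7.2 Translations and Scalings

The image experiment of [16], without its rotation ablation, uses $T_i(x)=s_ix+b_i$. These warps become centered once the source is replaced by its image under the mean warp. Then $H_iE=E$, and $A_i^0$ is block diagonal. If $\Omega_i^\perp$ denotes the compression of $\Omega_i$ to $E^\perp$, condition (1) reads
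$$
\sum_{i=1}^N\lambda_i\,g^{-1}\big(\Omega_i^\perp\big)\preceq I. \tag{3}
$$
For a thin stroke in the plane with unit normal $n$, this is the scalar condition $\sum_i\lambda_ig^{-1}(n\cdot\Omega_in)\le1$. For a single input, (L1)–(L3) are solved by the soft threshold $S=(\Omega_1^\perp-I)_+$.

Condition (3) shows the role of $\beta$. As $\theta\to\infty$ we have $g(s)\to s$, so (3) becomes a bound on the mean blur, which one bad input can violate. For finite $\theta$, the function $g^{-1}$ saturates at $1+\theta$. For pure translations $a_0=1$, and Corollary 7.1 tolerates any fraction $w<1/(1+\beta T)$ of strongly blurred inputs if the others are sharp enough. If $w>1/(1+\beta T)$, sufficiently strong blur on that fraction violates (3) for every singular source.

### 7.3 Sampled Inputs

In Theorem 6.1, let $\mu_i$ be the empirical measure of $n$ independent samples from $\nu_i^\tau$. These laws have moments of each order bounded uniformly in $\tau$, so $\mathbb E\,W_2^2(\mu_i,\nu_i^\tau)\le Cn^{-2/\max(d,5)}$ by [10, Theorem 1]. Hence $n\ge\tau^{-\max(d,5)}$ samples give expected root-mean-square distance $O(\tau)$ to the manifold. Imperfect centering of the warps and inexact optimization also enter only through $\delta$.

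## 8 CONCLUSION

The decoder SBB barycenter undoes unknown warps and unknown blur together, below a threshold that is given by a finite-dimensional system. The same system gives the exact error above the threshold. The results concern small blur that is Gaussian to leading order, and warps that are gradients of convex functions. Non-Gaussian blur and the convergence of the particle scheme of [16] are not treated here.

## A PROPERTIES OF SMALL GAUSSIAN BLUR

We use a standard consequence of (A1). For $\rho^\star$-almost every $p$, with $k=\dim E(p)$, there are $c_p,C_p\in(0,\infty)$ such that
$$
r^{-k}\rho^\star(p+r\,\cdot)\to c_p\,\mathcal H^k|_{E(p)}\ \text{ vaguely as }r\to0,\qquad\rho^\star(B(p,r))\le C_pr^k\ \text{ for all }r>0. \tag{4}
$$
For each $\rho_k$, this is the existence of approximate tangent spaces. The other components are singular with respect to $\rho_k$, so they are negligible by the Besicovitch differentiation theorem. See [2, Chapter 2] for both facts.

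**Lemma A.1 (Only normal blur is visible).** *Let $\rho^\star$ satisfy (A1). Let $\Omega,\Omega'$ satisfy (A3), with $\Pi\Omega\Pi=\Pi\Omega'\Pi$ almost everywhere. Let $\nu,\nu'$ be the laws of $P+\sqrt\tau\,\Omega(P)^{1/2}G$ and $P+\sqrt\tau\,\Omega'(P)^{1/2}G$.*

(i) *We have $W_2(\nu,\nu')=o(\sqrt\tau)$.*

(ii) *If $\rho^\star$ has a smooth positive density on a compact smooth submanifold $M$ without boundary, and $\Omega,\Omega'$ are smooth, then $W_2(\nu,\nu')\le C\tau$.*

*Proof.* It suffices to compare
$$
Z=P+\sqrt\tau\,\Omega(P)^{1/2}G\qquad\text{with}\qquad Z'=P+\sqrt\tau\,\Pi(P)\Omega(P)^{1/2}G,
$$
because the law of $Z'$ depends only on $\Pi\Omega\Pi$.

(i) Fix $R\ge1$ and put $Y=P+R\sqrt\tau\,G'$. Let $\tau D_\tau(y)$ be the squared $W_2$ distance between the conditional laws of $Z$ and $Z'$ given $Y=y$. Then $D_\tau\le\sup\operatorname{Tr}\Omega$. By convexity, the squared distance between the laws of $Z$ and $Z'$ is at most $\tau\,\mathbb ED_\tau(Y)$.

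Let $p$ satisfy (4) and be a $\rho^\star$-Lebesgue point of $\Omega$ and $\Pi$. Fix $z\in\mathbb R^d$. Given $Y=p+R\sqrt\tau z$, the law of $(P-p)/\sqrt\tau$ is proportional to
$$
e^{-|x-Rz|^2/(2R^2)}\,\rho^\star(p+\sqrt\tau\,dx).
$$
By (4), it converges in $W_2$ to a Gaussian on $E(p)$ with covariance $R^2(I-\Pi(p))$. Moreover $\Omega(P)\to\Omega(p)$ and $\Pi(P)\to\Pi(p)$ in conditional probability. Hence, with all matrices evaluated at $p$,
$$
D_\tau(p+R\sqrt\tau z)\to W_2^2\Big(\mathcal N\big(0,R^2(I-\Pi)+\Omega\big),\ \mathcal N\big(0,R^2(I-\Pi)+\Pi\Omega\Pi\big)\Big).
$$

This limit is $O(R^{-2})$, uniformly in $p$. To see this, let $x_1,x_2$ be the tangential and normal parts of the first Gaussian. Write $x_2=\Lambda x_1+x_2'$ with $x_2'$ independent of $x_1$. Then $\Lambda=O(R^{-2})$, so $\Lambda x_1$ is $O(R^{-1})$ in $L^2$. The covariances of $x_1$ and $x_2'$ are $R^2I+O(1)$ and $\Pi\Omega\Pi+O(R^{-2})$. Their square roots are within $O(R^{-1})$ of $RI$ and $(\Pi\Omega\Pi)^{1/2}$, which proves the claim.

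Dominated convergence gives $\limsup_{\tau\to0}\mathbb ED_\tau(Y)\le CR^{-2}$. Now let $R\to\infty$.

(ii) For $s\in[0,1]$, put $\Sigma_s=(\Pi+s(I-\Pi))\Omega^{1/2}$ and $Z_s=P+\sqrt\tau\,\Sigma_s(P)G$. The columns $e_1,\dots,e_d$ of $(I-\Pi)\Omega^{1/2}$ are smooth tangent vector fields. Let $r$ be the density of $\rho^\star$, and set
$$
e_G=\sum_lG_le_l,\qquad w_l=r^{-1}\operatorname{div}_M(re_l).
$$
For $f\in C_c^\infty(\mathbb R^d)$, integrate by parts first on $M$ and then in $G$:
$$
\mathbb E\big[\nabla f(Z_s)\cdot\big(e_G+\sqrt\tau\,(\partial_{e_G}\Sigma_s)G\big)\big]=-\mathbb E\big[f(Z_s)\,w\cdot G\big]=-\sqrt\tau\,\mathbb E\big[\nabla f(Z_s)\cdot\Sigma_sw\big].
$$
Therefore
$$
\frac d{ds}\mathbb Ef(Z_s)=\sqrt\tau\,\mathbb E\big[\nabla f(Z_s)\cdot e_G\big]=-\tau\,\mathbb E\big[\nabla f(Z_s)\cdot\big((\partial_{e_G}\Sigma_s)G+\Sigma_sw\big)\big].
$$
The laws of $Z_s$ thus solve a continuity equation whose velocity has $L^2$ norm at most $C\tau$. Such a curve is $C\tau$-Lipschitz in $W_2$ [3, Theorem 8.3.1]. ∎

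**Lemma A.2 (Deconvolution).** *Let $\varphi$ be $\kappa$-regular with $\kappa^2\tau\le1$. For all $\rho,\rho'\in\mathcal P_2(\mathbb R^d)$ and $h\in(0,1]$,*
$$
W_2(\rho,\rho')\le Ch\sqrt\tau+e^{C/h^2}\big(W_2(\mathsf K_\varphi\rho,\mathsf K_\varphi\rho')+\kappa\tau\big),
$$
*where $C$ depends only on $d,\theta,a,b$.*

*Proof.* **Part 1: reduction to isotropic noise.** Put $Q(x)=A^{-2}g(A)$ with $A=D^2\varphi(x)$, and choose a constant $L$ with $Q\preceq(L-1)I$. Consider the random map
$$
z\mapsto y+\sqrt\tau\,(LI-Q(y))^{1/2}G',\qquad y=(\nabla\varphi)^{-1}(z).
$$
Its Lipschitz constant is at most $C(1+|G'|)$, so it expands $W_2$ by at most a constant factor. Apply it to $\nabla\varphi(X)+\sqrt\tau\,g(D^2\varphi(X))^{1/2}G$. By Taylor's formula, the result is
$$
X+\sqrt\tau\big(Q(X)^{1/2}G+(LI-Q(X))^{1/2}G'\big)
$$
up to an error $O(\kappa\tau)$ in $L^2$. With $\gamma=\mathcal N(0,L\tau I)$, it follows that
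$$
D:=W_2(\rho*\gamma,\rho'*\gamma)\le CW_2(\mathsf K_\varphi\rho,\mathsf K_\varphi\rho')+C\kappa\tau .
$$
After rescaling space, it remains to prove $W_2(\rho,\rho')\le Ch+e^{C/h^2}D$ when $\gamma$ is the standard Gaussian.

**Part 2: a smoothing kernel.** Fix a Schwartz probability density $k_1$ whose Fourier transform is supported in the unit ball, and put $k_h=h^{-d}k_1(\cdot/h)$. Define $\ell_0$ by $\hat\ell_0(\xi)=\hat k_h(\xi)e^{|\xi|^2/2}$, so that $\ell_0*\gamma=k_h$. Bounding $d+3$ derivatives of $\hat\ell_0$ in $L^1$ gives
$$
1\le m:=\int(1+|x|^2)|\ell_0|\,dx\le e^{C/h^2}.
$$
Set
$$
\vartheta=\frac{h^2}m,\qquad\ell=\frac{\ell_0+\vartheta|\ell_0|}{1+\vartheta\|\ell_0\|_1},\qquad k=\ell*\gamma,\qquad\Lambda=\frac2\vartheta .
$$
Then $k$ is a probability density with second moment at most $Ch^2$. Also $\|\ell\|_1\le2m$ and $|\ell|*\gamma\le\Lambda k$. It now suffices to bound the distance between $\pi_0=\rho*k$ and $\pi_1=\rho'*k$ by $e^{C/h^2}D$.

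**Part 3: transport in small portions.** Write $\pi_0-\pi_1=\chi-\chi'$, where
$$
\chi=\ell_+*\gamma*\rho+\ell_-*\gamma*\rho',\qquad\chi'=\ell_+*\gamma*\rho'+\ell_-*\gamma*\rho .
$$
These positive measures are at most $\Lambda(\pi_0+\pi_1)$. Translates of an optimal coupling of $\rho*\gamma$ and $\rho'*\gamma$, used in both directions, transport $\chi$ to $\chi'$ at quadratic cost at most $2mD^2$.

Let $\pi_s=(1-s)\pi_0+s\pi_1$. If $0<s<s'\le\frac12$ and $s'-s\le s/\Lambda$, then $\pi_s\ge(s'-s)\chi$. Moving only this part of $\pi_s$ to $(s'-s)\chi'$ gives
$$
W_2^2(\pi_s,\pi_{s'})\le2(s'-s)\,mD^2 .
$$
Summing the distances along $s_j=\frac12(1+1/\Lambda)^{-j}$ gives $W_2(\pi_0,\pi_{1/2})\le C\sqrt{\Lambda m}\,D$. By symmetry, the same bound holds for $W_2(\pi_{1/2},\pi_1)$. Finally $\Lambda m\le e^{C/h^2}$. ∎

## B PROOFS FOR THE MAIN RESULTS

### B.1 Proof for Proposition 4.1

Let $F_i=(H_iE)^\perp$, with orthogonal projection $\Pi_i$. A symmetric matrix $0\prec A\prec(1+\theta)I$ satisfies (L1) exactly when $Q=A^{-1}$ lies in
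$$
\mathcal Q_i=\big\{Q\text{ symmetric}:\ Q\succ(1+\theta)^{-1}I,\ \ Q=H_i^{-1}\text{ on }H_iE\big\}.
$$
This convex set contains $H_i^{-1}$. For $q>1/(1+\theta)$, put
$$
\Gamma(q)=\log\frac{(1+\theta)(q+\theta-1)}{(1+\theta)q-1}.
$$
Then $\Gamma>0$, $\Gamma'(q)=-g(1/q)$ and $\Gamma''>0$, and $\Gamma$ blows up at the left endpoint. For $S\succeq0$, define
$$
f_i(Q,S)=\operatorname{Tr}(\Omega_iQ)+\operatorname{Tr}\Gamma(Q)+\operatorname{Tr}(SQ^{-1}).
$$
All three terms are nonnegative and convex in $Q$, and the second has positive definite Hessian. The sublevel sets of $f_i(\cdot,S)$ in $\mathcal Q_i$ are compact. So there is a unique minimizer, which we write as $A_i(S)^{-1}$.

The admissible variations of $Q$ are the symmetric matrices $R=\Pi_iR\Pi_i$. The Euler equation is therefore exactly (L2). Thus $A_i(S)$ is the unique solution of (L1)–(L2) for the given $S$. The implicit function theorem shows that $A_i^0=A_i(0)$ is smooth in the data.

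Let $m_i(S)=\min_{\mathcal Q_i}f_i(\cdot,S)$. This function is concave, and by the envelope theorem its gradient is $A_i(S)$. Consider the convex function
$$
\Phi(S)=\operatorname{Tr}S-\sum_i\lambda_im_i(S)
$$
on the cone $\{S\succeq0:\ SE=0\}$. Its gradient $I-\sum_i\lambda_iA_i(S)$ vanishes on $E$, so its optimality condition on the cone is (L3). The solutions of (L1)–(L3) thus correspond to the minimizers of $\Phi$.

**Existence.** Take the test matrix $Q_i=H_i^{-1}+\Pi_i\in\mathcal Q_i$. The matrix $H_i-Q_i^{-1}=Q_i^{-1}\Pi_iH_i$ is positive semidefinite, with kernel exactly $E$. Since $\sum_i\lambda_iH_i=I$, we get $\Phi(S)\ge c\operatorname{Tr}S-C$. Hence a minimizer exists.

**Uniqueness.** If $S$ and $S'$ are minimizers, each $m_i$ is affine between them. The minimizer of $f_i$ at the midpoint then minimizes $f_i$ at both endpoints, so $A_i(S)=A_i(S')=:A_i$. By (L2), the quadratic form $S-S'$ vanishes on $A_1F_1$. By (L1), $A_1F_1=E^\perp$. Hence $S=S'$. This also gives the last assertion of (b).

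**Continuity.** Under (A2) and (A3), the data range over a compact set, and the constants above are uniform on it. The inequality $\Phi(S)\le\Phi(0)\le0$ bounds $S$. The inequality $m_i(S)\le f_i(H_i^{-1},S)$ then confines the spectrum of $A_i$ to a compact subset of $(0,1+\theta)$. Conditions (L1)–(L3) pass to limits, so uniqueness implies continuity. ∎

### B.2 Proof for Proposition 5.3

**Part 1: an approximate solution of the HJB equation.** Write $A=D^2\varphi(x)$, and put
$$
F_t(x)=(1-t)x+t\nabla\varphi(x),\qquad J_t=(1-t)I+tA,\qquad L_t=(A-I)J_t^{-1}.
$$
The map $F_t$ is a diffeomorphism of $\mathbb R^d$ with Jacobian $aI\preceq J_t\preceq bI$. The eigenvalues of $L_t$ lie in $[1-1/a,\ b-1]$, and $b-1<\theta$.

For symmetric $L\prec\theta I$, define $\Sigma(L)=\theta(\theta I-L)^{-1}$ and $\mathfrak h(L)=\frac\theta2\operatorname{Tr}(\Sigma(L)-I)$. Completing the square gives
$$
\tfrac\theta2\|\sigma-\sqrt\tau I\|_F^2-\tfrac12\operatorname{Tr}(\sigma^\top L\sigma)=\tfrac12\big\|(\theta I-L)^{1/2}(\sigma-\sqrt\tau\,\Sigma(L))\big\|_F^2-\tau\mathfrak h(L). \tag{5}
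$$
Define $u_0$ and $u_1$ by
$$
u_0(t,F_t(x))=\varphi(x)-\tfrac12|x|^2+\tfrac t2|\nabla\varphi(x)-x|^2,\qquad u_1(t,F_t(x))=-\int_0^t\mathfrak h(L_s(x))\,ds .
$$
Differentiation gives $\nabla u_0(t,F_t(x))=\nabla\varphi(x)-x$ and $D^2u_0(t,F_t(x))=L_t(x)$, together with
$$
\partial_tu_0+\tfrac12|\nabla u_0|^2=0,\qquad\partial_tu_1+\nabla u_0\cdot\nabla u_1+\mathfrak h(D^2u_0)=0 .
$$
Both $D^2u_0$ and $u_1$ are smooth functions of $t$ and $D^2\varphi\circ F_t^{-1}$. Hence $|D^3u_0|+|\nabla u_1|\le C\kappa$ and $|D^2u_1|\le C\kappa^2$.

Put $v=u_0+\tau u_1$ and $\psi=v(1,\cdot)$. If $\kappa^2\tau$ is small, then $cI\preceq\theta I-D^2v\preceq CI$, and
$$
\partial_tv+\tfrac12|\nabla v|^2+\tau\mathfrak h(D^2v)=\tfrac{\tau^2}2|\nabla u_1|^2+\tau\big(\mathfrak h(D^2v)-\mathfrak h(D^2u_0)\big)=O(\kappa^2\tau^2).
$$

**Part 2: verification.** Let $X$ be admissible with finite cost, $X_0\sim\rho$ and $X_1\sim\mu$. Define
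$$
\operatorname{Gap}(X)=J(X)-\int\psi\,d\mu-\int\big(\tfrac12|x|^2-\varphi\big)d\rho=J(X)-\mathbb Ev(1,X_1)+\mathbb Ev(0,X_0).
$$
We have $\mathbb E\sup_t|X_t|^2<\infty$, and $\nabla v$ grows at most linearly. So the stochastic integral in Itô's formula for $v(t,X_t)$ is a martingale. By (5) and Part 1,
$$
\operatorname{Gap}(X)=\frac12\,\mathbb E\int_0^1\Big[|\alpha_t-\nabla v|^2+\big\|(\theta I-D^2v)^{1/2}(\sigma_t-\sqrt\tau\,\Sigma(D^2v))\big\|_F^2\Big]dt+O(\kappa^2\tau^2), \tag{6}
$$
with the derivatives of $v$ evaluated at $(t,X_t)$.

**Part 3: a Gaussian reference process.** Using the same $X_0$ and $W$, and evaluating $A,J_t,L_t$ at $X_0$, set
$$
\bar X_t=F_t(X_0)+\sqrt\tau\,U_t,\qquad U_t=J_t\int_0^tJ_s^{-1}\Sigma(L_s)\,dW_s .
$$
The coefficients of $\bar X$ are $\bar\alpha_t=\nabla\varphi(X_0)-X_0+\sqrt\tau L_tU_t$ and $\bar\sigma_t=\sqrt\tau\,\Sigma(L_t)$. Given $X_0$, the vector $U_1$ is a centered Gaussian with covariance
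$$
\theta^2A^2\int_0^1(\theta J_t-A+I)^{-2}dt=g(A).
$$
Thus $\bar X_1\sim\mathsf K_\varphi\rho$. Taylor's formula at $F_t(X_0)$ and the bounds of Part 1 give
$$
|\nabla v(t,X_t)-\bar\alpha_t|+\big\|\sqrt\tau\,\Sigma(D^2v(t,X_t))-\bar\sigma_t\big\|_F\le C|X_t-\bar X_t|+C\kappa\tau(1+|U_t|^2). \tag{7}
$$
Let
$$
e(t)=\mathbb E\int_0^t\big(|\alpha_s-\bar\alpha_s|^2+\|\sigma_s-\bar\sigma_s\|_F^2\big)ds,
$$
so that $\mathbb E|X_t-\bar X_t|^2\le2e(t)$. From (6) and (7),
$$
\operatorname{Gap}(X)\le Ce(1)+C\kappa^2\tau^2,\qquad e(t)\le C\big(\operatorname{Gap}(X)+C\kappa^2\tau^2\big)+C\int_0^te(s)\,ds .
$$
Gronwall's lemma yields
$$
c\,e(1)-C\kappa^2\tau^2\le\operatorname{Gap}(X)\le Ce(1)+C\kappa^2\tau^2. \tag{8}
$$

**Part 4: conclusion.** Since $W_2^2(\mu,\mathsf K_\varphi\rho)\le2e(1)$, the lower bound follows by taking the infimum over $X$.

For the upper bound, take independent $X_0\sim\rho$, a uniform variable $\xi$ and a Brownian motion $W$. Use the filtration generated by $W$, enlarged at time $0$ by $(X_0,\xi)$. Choose $Z\sim\mu$, a function of $(\bar X_1,\xi)$, optimally coupled with $\bar X_1$. By martingale representation,
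$$
Z-\bar X_1=m+\int_0^1R_t\,dW_t,
$$
where $m$ is measurable at time $0$. The process $X_t=\bar X_t+tm+\int_0^tR_s\,dW_s$ is admissible from $\rho$ to $\mu$. By Itô's isometry, it has $e(1)=W_2^2(\mu,\mathsf K_\varphi\rho)$. Now apply (8). ∎

### B.3 Proof for Theorem 5.1

By Proposition 4.1, the fields $S$ and $A_i$ are measurable and bounded. We can fix $0<a<1<b<1+\theta$ so that the spectra of all $H_i$ and $A_i$ lie in a compact subset of $(a,b)$. Put $\Delta_i=A_i-H_i$. By (L1) and (L3),
$$
\Delta_i=\Pi\Delta_i\Pi,\qquad\sum_i\lambda_i\Delta_i=\bar A-I\preceq0,\qquad(I-\bar A)S^{1/2}=0. \tag{9}
$$
Fix a small $\eta>0$. Below, constants do not depend on $\eta$ or $\tau$, and $o(1)$ refers to $\tau\to0$ with $\eta$ fixed.

**Part 1: a slowly varying cutoff.** Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\chi(y)=\chi_0(\eta\log(\eta|y|))$ and $R=e^{1/\eta}/\eta$. Then $\chi=1$ for $|y|\le1/\eta$ and $\chi=0$ for $|y|\ge R$. Also $1-\chi(y)\le\eta|y|$, and $|D^m\chi(y)|\le C\eta|y|^{-m}$ for $1\le m\le4$.

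For a symmetric matrix $\Delta$ of bounded norm, let $\Theta_\Delta(y)=\frac12\chi(y)\,y\cdot\Delta y$. Then
$$
\nabla\Theta_\Delta=\chi\Delta y+O(\eta|y|),\quad D^2\Theta_\Delta=\chi\Delta+O(\eta),\quad|D^3\Theta_\Delta|\le C\eta^2,\quad|D^4\Theta_\Delta|\le C\eta^3. \tag{10}
$$

**Part 2: nearly flat pieces.** Cover the submanifolds in (A1) by countably many small graph charts of small slope. Split these into disjoint Borel sets on which $A_i$ and $S^{1/2}$ are nearly constant, and use inner regularity. This gives finitely many compact sets $M_j$, points $p_j\in M_j$, pairwise disjoint open sets $O_j\supset M_j$, and $C^1$ maps $n_j:O_j\to\mathbb R^d$, such that:

- $\rho^\star\big(\mathbb R^d\setminus\bigcup_jM_j\big)\le\eta^2/R^2$;
- $M_j$ lies in a $C^1$ submanifold whose tangent space at each $p\in M_j$ is $E(p)$;
- $n_j=0$ on $M_j$, and $\|Dn_j-\Pi(p_j)\|\le\eta$ on $O_j$;
- $H_i$ varies by at most $\eta$ on $O_j$, and $A_i$ and $S^{1/2}$ vary by at most $\eta$ on $M_j$.

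Here $n_j$ is the vertical displacement from the graph.

Choose $\zeta_j\in C_c^\infty(O_j)$ with $0\le\zeta_j\le1$ and $\zeta_j=1$ near $M_j$. Let $y_j$ be the convolution of $n_j/\sqrt\tau$ with an even, compactly supported mollifier at scale $\sqrt\tau$. Since $Dn_j$ is locally uniformly continuous, the following limits hold uniformly on $\operatorname{supp}\zeta_j$:
$$
y_j-n_j/\sqrt\tau\to0,\qquad\sqrt\tau\,Dy_j\to Dn_j,\qquad\tau^{m/2}D^my_j\to0\quad(m=2,3,4). \tag{11}
$$

**Part 3: the modified potentials.** Define
$$
\tilde\varphi_i=\varphi_i+\tau\sum_j\zeta_j\,\Theta_{\Delta_i(p_j)}(y_j).
$$
By (9)–(11), on $O_j$ and with $t=\zeta_j\chi(y_j)\in[0,1]$,
$$
D^2\tilde\varphi_i=(1-t)H_i(p_j)+tA_i(p_j)+O(\eta)+o(1).
$$
Moreover, on $\mathbb R^d$,
$$
\sqrt\tau\,|D^3\tilde\varphi_i|\le C\eta^2+o(1),\qquad\tau\,|D^4\tilde\varphi_i|\le C\eta^3+o(1).
$$
So for small $\eta$, and then small $\tau$, each $\tilde\varphi_i$ is $\kappa$-regular with $\kappa=\eta/\sqrt\tau$. By (9),
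$$
V=\frac\tau2\sum_j\zeta_j\,\chi(y_j)\ y_j\cdot\big(I-\bar A(p_j)\big)y_j\ \ge\ 0 .
$$

**Part 4: the competitor.** Let $\xi=S(P)^{1/2}G_0$ and $X=P+\sqrt\tau\,\xi$, so that $X\sim\rho_\tau^S$. Consider the three quantities
$$
\Big(\frac{V(X)}\tau\Big)^{1/2},\qquad\Big|\frac{\nabla\tilde\varphi_i(X)-T_i(P)}{\sqrt\tau}-A_i(P)\xi\Big|,\qquad\big\|D^2\tilde\varphi_i(X)-A_i(P)\big\|. \tag{12}
$$
For small $\tau$, all three are bounded by $C(R+|G_0|)$.

On the event $\{P\in M_j\}$, we eventually have $\zeta_j=1$ near $X$. By (11),
$$
y_j(X)\to Dn_j(P)\xi=S(p_j)^{1/2}G_0+O(\eta|G_0|)=\xi+O(\eta|G_0|).
$$
By (9) and (10), the limit of each quantity in (12) on this event is at most $C\eta(1+|G_0|^2)$.

The event $\{P\notin\bigcup_jM_j\}$ has probability at most $\eta^2/R^2$ and is independent of $G_0$. By dominated convergence, each quantity in (12) therefore has $L^2$ norm at most $C\eta+o(1)$.

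Let
$$
\tilde\nu_i=\operatorname{Law}\Big(T_i(P)+\sqrt\tau\big(A_i(P)\xi+g(A_i(P))^{1/2}G\big)\Big).
$$
The map $A\mapsto g(A)^{1/2}$ is Lipschitz on $\{aI\preceq A\preceq bI\}$. We have thus shown that
$$
\int V\,d\rho_\tau^S+W_2^2(\mathsf K_i\rho_\tau^S,\tilde\nu_i)\le(C\eta^2+o(1))\,\tau .
$$
The measure $(T_i)_\#\rho^\star$ satisfies (A1), with tangent space $H_i(p)E(p)$ at $T_i(p)$. By (L2), the measures $\tilde\nu_i$ and $\nu_i^\tau$ are blurs of it with the same normal covariance. Lemma A.1(i) gives $W_2(\tilde\nu_i,\nu_i^\tau)=o(\sqrt\tau)$. Hence
$$
\int V\,d\rho_\tau^S+W_2^2(\mu_i^\tau,\mathsf K_i\rho_\tau^S)\le(C\eta^2+o(1))\,\tau. \tag{13}
$$

**Part 5: identification of the barycenter.** Apply (2) with $\rho=\rho_\tau$ and $\rho'=\rho_\tau^S$. Since $V\ge0$ and $\kappa^2\tau^2=\eta^2\tau$, (13) gives $W_2^2(\mu_1^\tau,\mathsf K_1\rho_\tau)\le(C\eta^2+o(1))\tau$. By (13) and the triangle inequality,
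$$
W_2(\mathsf K_1\rho_\tau,\mathsf K_1\rho_\tau^S)\le(C\eta+o(1))\sqrt\tau .
$$
Lemma A.2 now yields
$$
\limsup_{\tau\to0}\frac{W_2(\rho_\tau,\rho_\tau^S)}{\sqrt\tau}\le Ch+C\eta\,e^{C/h^2}.
$$
Let $\eta\to0$ and then $h\to0$. This proves the first assertion.

**Part 6: the error formula.** The coupling $(P,X)$ gives $W_2^2(\rho_\tau^S,\rho^\star)\le\tau\int\operatorname{Tr}S\,d\rho^\star$.

For the converse, let
$$
f=\min\Big(\tau^{-1/2}\operatorname{dist}\big(\cdot\,,\textstyle\bigcup_jM_j\big),\ R\Big).
$$
This function is $\tau^{-1/2}$-Lipschitz, and $\|f\|_{L^2(\rho^\star)}\le\eta$. Therefore
$$
\tau^{-1/2}W_2(\rho_\tau^S,\rho^\star)\ge\|f(X)\|_{L^2}-\eta .
$$
On $\{P\in M_j\}$, the vector $\xi$ is normal at $P$ to a $C^1$ submanifold containing $M_j$. So $f(X)\to\min(|\xi|,R)$ on this event. Apply Fatou's lemma and let $\eta\to0$. This gives
$$
\liminf_{\tau\to0}\frac{W_2^2(\rho_\tau^S,\rho^\star)}\tau\ge\mathbb E|\xi|^2=\int\operatorname{Tr}S\,d\rho^\star .
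$$
The error formula follows from Part 5, and criterion (1) follows from Proposition 4.1(b). ∎

### B.4 Proof for Proposition 5.2

By [1, Section 4], $\rho_\tau^W$ is the law of $Z=\sum_i\lambda_iY_i$, where $(Y_i)$ is a coupling of the $\nu_i^\tau$ that maximizes $\mathbb E|Z|^2$. The pair $(Y_1,Z-\lambda_1Y_1)$ is then optimally coupled, so its support is monotone. Thus, on the support of $(Y_1,Z)$,
$$
(y-y')\cdot(z-z')\ge\lambda_1|y-y'|^2 .
$$
By Kirszbraun's theorem, $\nu_1^\tau=\Psi_\#\rho_\tau^W$ for some $\lambda_1^{-1}$-Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^d$.

Let $k<d$ be the smallest index with $\rho_k\ne0$. Choose a compact subset $M_0$ of a $k$-dimensional $C^1$ submanifold with $m=\rho^\star(M_0)>0$. By (4) and the minimality of $k$, there is a set $\Xi$ with $\rho^\star(\Xi)\ge1-m/2$ and $\rho^\star(\Xi\cap B(x,r))\le Cr^k$ for all $x$ and $r$. By (A2) and (A3), the part of $\nu_1^\tau$ that originates in $\Xi$ has density at most $C\tau^{(k-d)/2}$.

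Let $O$ be the $h\sqrt\tau$-neighborhood of $\Psi(M_0)$. Its volume is at most $C(h\sqrt\tau)^{d-k}$. For a small $h$ independent of $\tau$, we get
$$
\nu_1^\tau(O)\le m/2+Ch^{d-k}\le3m/4 .
$$
But $\Psi_\#\rho^\star$ gives mass at least $m$ to $\Psi(M_0)$. Hence
$$
\lambda_1^{-2}\,W_2^2(\rho^\star,\rho_\tau^W)\ge W_2^2(\Psi_\#\rho^\star,\nu_1^\tau)\ge\tfrac14mh^2\tau .\qquad∎
$$

### B.5 Proof for Theorem 6.1

Here $S=0$ and $A_i=A_i^0$, which is smooth on $M$. Choose $a,b,\chi,R,\Theta$ as in Appendix B.3. Let $\pi$ be the nearest-point projection on a tubular neighborhood of $M$, and put $n(x)=x-\pi(x)$. Then $Dn=\Pi\circ\pi+O(|n|)$.

Fix a smooth function $q$ that equals $\frac12\operatorname{dist}(\cdot,M)^2$ near $M$, is positive off $M$, and equals $|x|^2/2$ outside a ball. Then $q\ge c\operatorname{dist}(\cdot,M)^2$, and $D^2q=\Pi$ on $M$.

Set $\Delta_i=A_i^0-H_i+\eta\Pi$ on $M$. The strict inequality in the hypothesis gives $\sum_i\lambda_i\Delta_i\preceq0$ for small $\eta$. With $r=\eta/R$, define
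$$
\tilde\varphi_i(x)=\varphi_i(x)-\eta\,q(x)+r^2\,\Theta_{\Delta_i(\pi(x))}\big(n(x)/r\big).
$$
The last term is supported in $\{|n|\le\eta\}$ and is extended by zero. In its Hessian, the terms that involve $D^2n$ or a derivative of $\Delta_i\circ\pi$ are $O(|n|)$. So on $\{|n|\le\eta\}$, by (10),
$$
D^2\tilde\varphi_i=(1-\chi)\,H_i\circ\pi+\chi\,A_i^0\circ\pi+O(\eta),\qquad\chi=\chi(n/r).
$$
Elsewhere $D^2\tilde\varphi_i=H_i+O(\eta)$. Fix $\eta$ small enough. Then the $\tilde\varphi_i$ are $\kappa$-regular for some $\kappa$ independent of $\tau$.

By construction, $V\ge\eta q$ everywhere. On $M$ we have $V=0$, $\nabla\tilde\varphi_i=T_i$ and $D^2\tilde\varphi_i=A_i^0$. Condition (L2) and Lemma A.1(ii), applied on $T_i(M)$, give $W_2(\mathsf K_i\rho^\star,\nu_i^\tau)\le C\tau$. Inequality (2) with $\rho'=\rho^\star$ therefore yields
$$
\int\operatorname{dist}(x,M)^2\,d\rho+\sum_i\lambda_iW_2^2(\mu_i,\mathsf K_i\rho)\le C(\tau^2+\delta^2).
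$$
This proves the first bound.

It also gives $W_2(\mathsf K_1\rho,\mathsf K_1\rho^\star)\le C(\tau+\delta)$. If $\delta\le\tau^{3/4}$, apply Lemma A.2 with $h$ defined by $e^{C/h^2}=\tau^{-1/8}$. We obtain $W_2(\rho,\rho^\star)\le C\sqrt{\tau/\log(1/\tau)}+C\tau^{5/8}$, which proves the second bound. ∎

**Remark (the order $\tau$ is attained).** Let $d\ge2$ and $N=1$. Let $\rho^\star$ be uniform on the unit sphere, $\Omega_1=sI$ with $0<s<1$, and $\mu_1=\nu_1^\tau$. Theorem 6.1 applies, and $\operatorname{Tr}g(A_1^0)=d-1+s$.

Take an admissible process $X$ from $\rho_{\rm dec}$ to $\mu_1$ whose cost is within $\tau^4$ of the infimum. Put $m=\mathbb E[X_1-X_0\mid X_0]$. The process $X_t+(1-t)m$ has the same terminal law and cost $J(X)-\frac12\mathbb E|m|^2$. Optimality of $\rho_{\rm dec}$ gives $\mathbb E|m|^2\le2\tau^4$, and hence
$$
1+sd\,\tau=\mathbb E|X_1|^2=\mathbb E|X_0|^2+\mathbb E|X_1-X_0|^2+O(\tau^2).
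$$
For the potential $\tilde\varphi_1$, comparison with $\rho^\star$ and $V\ge0$ give $\operatorname{Gap}(X)\le C\tau^2$. By (8), $X_1-\bar X_1$ is $O(\tau)$ in $L^2$. So is $\operatorname{dist}(X_0,M)$, by the theorem. It follows that $\mathbb E|X_1-X_0|^2=(d-1+s)\tau+O(\tau^{3/2})$, and therefore
$$
\mathbb E|X_0|^2=1-(1-s)(d-1)\,\tau+O(\tau^{3/2}).
$$
The root-mean-square distance from $\rho_{\rm dec}$ to the sphere is thus at least $c\tau$.
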